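# Root-n fluctuations of the $L_1$ error of the bivariate Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Grenander estimator of a bounded density on the unit square that is decreasing in each coordinate. Suppose that the density has no flat part and that, on some open set, its partial derivatives are Hölder continuous and strictly negative. We prove that the variance of the $L_1$ error is then of exact order $1/n$, and that the error, centered at its expectation and standardized, is asymptotically normal. The asymptotic bounds for the variance depend on the density only through the probability of that open set.

*AMS 2020 subject classifications.* Primary 62E20, 62G07; Secondary 60F05, 60G55.

*Key words and phrases.* Association, block decreasing density, central limit theorem, inverse process, isotonic estimation, $L_1$-norm, Poisson process.

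## 1 Introduction

Let $f$ be a density on $[0,1]^2$ that is decreasing, in the wide sense, in each coordinate, and let $X_1,\dots,X_n$ be a sample from $f$. A *lower set* is a subset of the square that contains the rectangle $[0,x]$ whenever it contains $x$. We write $|U|$ for the area of $U$. For a finite point configuration $\eta$ in the open square and $c>0$, put
$$U_\eta(c)=\text{the smallest closed lower set } U \text{ for which } \eta(U)-c|U| \text{ is maximal}. \tag{1.1}$$
These sets decrease in $c$. Let $u_\eta(x)=\sup\{c:x\in U_\eta(c)\}$, with $\sup\emptyset=0$. The Grenander estimator is $\hat f_n=u_\eta/n$, where $\eta$ is the sample. It is the maximum likelihood estimator of $f$; see Polonik (1998). On the line, (1.1) reduces to the inverse process of Groeneboom (1985).

For a smooth, strictly decreasing density on an interval, Groeneboom, Hooghiemstra and Lopuhaä (1999) used the inverse process to prove that the $L_1$ error has normal fluctuations of order $n^{-1/2}$, with a limiting variance that is the same for all such densities. Kulikov and Lopuhaä (2005) treated other $L_k$ norms, and Durot (2007) treated other models with one monotone variable.

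In the plane, the minimax $L_1$ rate is $n^{-1/4}$ (Biau and Devroye (2003)), and $\hat f_n$ attains this rate up to a logarithm (Gao and Wellner (2007)). For multivariate isotonic regression there are risk bounds (Chatterjee, Guntuboyina and Sen (2018), Han, Wang, Chatterjee and Samworth (2019)) and pointwise limit laws for a different estimator, built from rectangles (Han and Zhang (2020)). Han, Sen and Shen (2022) give a normal approximation for Gaussian likelihood ratio statistics under convex constraints. We know of no published limit law for the $L_1$ error of the bivariate Grenander estimator, nor of a published determination of the order of its variance.

The one-dimensional proofs start from a local Brownian limit. That route is not directly available here, because the lower sets of the plane are not a Donsker class (Dudley (1982)). Our main result is the following.

**Theorem 1.1** (Main theorem) *Let $f$ be a density on $[0,1]^2$, decreasing in each coordinate, such that*

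(A1) *$f$ is bounded;*

(A2) *$|\{f=c\}|=0$ for every $c>0$;*

(A3) *on a nonempty open set $\Omega\subset(0,1)^2$, both partial derivatives of $f$ exist, are locally Hölder continuous and are strictly negative.*

*Put $\sigma_n^2=n\operatorname{var}\|\hat f_n-f\|_1$. Then, for an absolute constant $c_0>0$,*
$$c_0\int_\Omega f\;\le\;\liminf_{n\to\infty}\sigma_n^2\;\le\;\limsup_{n\to\infty}\sigma_n^2\;\le\;1, \tag{1.2}$$
*and*
$$\frac{n^{1/2}}{\sigma_n}\Big\{\|\hat f_n-f\|_1-E\|\hat f_n-f\|_1\Big\}\xrightarrow{d}\mathcal N(0,1).$$

Outside $\Omega$ the density may have jumps, and nothing is required of its derivatives at the boundary. If $\Omega$ has probability one, $\sigma_n$ eventually lies between two positive absolute constants. The theorem gives less than its one-dimensional model in two respects: we have no explicit expression for the expectation, and we do not prove that $\sigma_n$ converges.

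The main difficulty is the lower bound in (1.2). The boundary of $U_\eta(c)$ is a random curve. We seek a small box in which a statistically inconspicuous change of $f$ moves this curve by as much as it fluctuates. Direct estimates give the dimensions of such a box only up to powers of $\log n$. That is not enough, since these factors end up in an exponent.

In Section 2 we localize the curve and approximate it by a stationary model with a large parameter $N$, of order $n^{1/2}$. The curve fluctuates on a scale $H$, which we do not determine. In Section 3 we show that forcing the curve through a suitable point displaces an expected area of order at most $N^2/H^2$, with no logarithmic loss (Theorem 3.1). This gives a box of the right size, whatever the value of $H$. In Section 4 we deduce the variance bound, and we prove normality by splitting the range of levels $c$.

We use the following facts about a Poisson process $\eta$ with intensity measure $\Lambda$; see Last and Penrose (2018), Chapters 18–20. Write $D_xF=F(\eta+\delta_x)-F(\eta)$, and write $|\eta|$ for the number of points.

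(P1) For square integrable $F,G$ with square integrable differences,
$$\operatorname{cov}(F,G)=\int_0^1\!\!\int E[D_xF(\eta)\,D_xG(\eta_s)]\,\Lambda(dx)\,ds .$$
Here $\eta_s$ is the copy of $\eta$ obtained by keeping each point with probability $s$ and adding an independent Poisson process with intensity $(1-s)\Lambda$. In particular, $\operatorname{var}F\le E\int(D_xF)^2\,d\Lambda$.

(P2) Any finite family of decreasing functionals of $\eta$ is associated.

(P3) If $\eta$ has constant intensity $z$ on a bounded region and $|F|\le C(1+|\eta|)$, then $EF$ is smooth in $z$, with derivative $\int ED_xF\,dx$.

## 2 Localization

Near a point of $\Omega$, a change of coordinates, given in Section 4, turns lower sets into regions above Lipschitz graphs. It turns a Poissonized sample into a process of nearly unit intensity, and a multiple of area into a measure close to
$$\mu(dt,dy)=e^{-y/N}\,dt\,dy .$$
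We work in these coordinates, and put
$$L=\log N,\quad \rho=N^{1/2}L^2,\quad R=N^{1/2}L^{20},\quad p=N^{2/3},\quad \epsilon=N^{-1/2}L^{-16}.$$
All statements are for sufficiently large $N$, and $C$ denotes an absolute constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$.

A *path* is a 1-Lipschitz function $\Gamma$ on a compact interval $J$. For a locally finite measure $\nu$, let
$$\nu(\Gamma)=\nu\{t\in J,\ 0\le y<\Gamma(t)\}-\nu\{t\in J,\ \Gamma(t)\le y<0\}.$$
Then
$$\nu(\Gamma\vee\Gamma')+\nu(\Gamma\wedge\Gamma')=\nu(\Gamma)+\nu(\Gamma'). \tag{2.1}$$
We maximize $\nu(\Gamma)-\eta(\Gamma)$, where $\nu$ has a positive density $b$, possibly with the values of $\Gamma$ prescribed at some abscissae. The objective is upper semicontinuous. By (2.1) its maximizers form a lattice, and "the maximizer" means the highest one.

Exchanging two maximizers for their maximum and minimum gives the *comparison principle*: the maximizer rises when $b$ or the prescribed values increase, and it falls when points are added to $\eta$. When $b$ increases strictly, the comparison holds for any choice of maximizers.

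**Lemma 2.1** *Let $\eta$ be Poisson on $[-N^2,N^2]^2$, with an intensity measure $\Lambda$ whose density is bounded independently of $N$. Then w.o.p. every region $A$ between two paths, of diameter at most $r$ with $r\ge1$, satisfies $|\eta(A)-\Lambda(A)|\le CrL^3$.*

**Proof:** By Bernstein's inequality, w.o.p. every dyadic square of side $s\ge1$ has discrepancy at most $sL^2$. The region $A$ contains at most $Cr/s$ maximal dyadic squares of side $s$, for each of at most $CL$ values of $s$. What remains of $A$ is covered by $Cr$ unit squares. □

Let $\lambda$ denote the intensity of $\eta$. We call $(\lambda,b)$ *nearly standard* if, for constants $C_0$ and $\gamma\in(0,1]$ not depending on $N$,
$$|\lambda-1|+|e^{y/N}b-1|\le C_0\Big(\frac{R+|t|+|y|}{N}\Big)^{1+\gamma},\qquad |t|+|y|\le N^{0.95}. \tag{2.2}$$
These constants will only affect how large $N$ has to be.

**Lemma 2.2** *Let $(\lambda,b)$ be nearly standard. Then w.o.p. the following holds. Let $\Gamma$ be a path on $J\subset[-N^{0.9},N^{0.9}]$, where $0\in J$, $|J|\ge\rho$ and $|\Gamma|\le2N^{0.9}$. Suppose that $\Gamma$ is a maximizer, each of its ends being either free or fixed, and that $|\Gamma(t)|\le|t|/16$ at each fixed end $t$. Then $|\Gamma(0)|\le\rho/4$.*

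**Proof:** Suppose $\Gamma(0)>\rho/4$. Let $t_0$ maximize $\Gamma(t)-|t|/8$, and put $g=\Gamma(t_0)$. Then
$$g\ge\rho/4+|t_0|/8,\qquad \Gamma(t)\le g+|t-t_0|/8 .$$
The path $\Gamma'(t)=\Gamma(t)\wedge(g/2+|t-t_0|)$ is admissible, because $g/2+|t-t_0|\ge|t|/16$. The region $A$ between $\Gamma'$ and $\Gamma$ lies in $\{|t|\le9g,\ g/2\le y\le2g\}$. There $\lambda-b\ge g/(4N)$, by (2.2). Since $\Gamma-\Gamma'\ge g/4$ for $|t-t_0|\le g/8$, we have $|A|\ge g\rho/128$.

Optimality gives $\eta(A)\le\nu(A)$, so Lemma 2.1 yields $g^2\rho/N\le CgL^3$. This is impossible, as $g\rho\ge NL^4/4$. The lower bound is proved in the same way, by raising the path. □

We now introduce the *strip model*. Here $\eta$ is Poisson on $[-p,p]\times\mathbb R$, with $|\lambda-1|\le R/N$. For a *level* $a\in\mathbb R$, let $M_a$ be the maximum of
$$e^a\mu(\Gamma)-\eta(\Gamma) \tag{2.3}$$
over all paths on $[-p,p]$, and let $\Gamma_a$ be the maximizer.

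A path stays within distance $p$ of its value at $0$. Comparison with the zero path, using Poisson tail bounds for rectangles, shows that the maximum exists and that $P\{|\Gamma_0(0)|>g\}\le e^{-g}$ for $g\ge N^{0.9}$. Hence the heights, areas and counts considered below have moments bounded by powers of $N$. In expectations we may therefore disregard the complement of any event that holds w.o.p., and we do so without further comment.

Suppose that $\lambda=1+\tau$ is constant. The map
$$(t,y)\mapsto(1+\tau)^{1/2}\big(t-t_0,\ y+N\log(1+\tau)\big) \tag{2.4}$$
preserves paths and gives $\eta$ unit intensity. It gives $\mu$ the density $\exp\{-y/(N\sqrt{1+\tau})\}$, so the resulting pair is nearly standard. Applying Lemma 2.2 at the integers $t_0\in[-p,p]$, we get
$$\sup_t|\Gamma_0(t)+N\tau|\le\rho/2\quad\text{w.o.p.} \tag{2.5}$$

Next, let $\mathcal P$ consist of one or two abscissae. Let $G_a(y)$ be the maximum of (2.3) over paths equal to $y$ on $\mathcal P$, and let $\Gamma_a^y$ be the maximizer. The *cost of pinning* at height $y$ is
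$$\kappa(y)=E\{M_0-G_0(y)\}.$$

In the next two lemmas, $\lambda$ depends on $t$ only and $|\lambda-1|\le3\rho/N$. Then $|\Gamma_0|\le4\rho$ w.o.p., by (2.5) and comparison. Translation by $-aN$ in the vertical direction carries $e^a\mu$ to $\mu$ and preserves the law of $\eta$. Hence
$$\big(\Gamma_a-aN,\ \Gamma_a^y-aN,\ M_a-G_a(y)\big)\overset d=\big(\Gamma_0,\ \Gamma_0^{y-aN},\ M_0-G_0(y-aN)\big). \tag{2.6}$$

**Lemma 2.3** *We have*
$$E\int_{-p}^p\Gamma_0(t)\,dt=N\int_{-p}^p(1-\lambda(t))\,dt+O(pL^4).$$

**Proof:** Measuring (2.3) relative to the constant path $aN$ and translating, we find
$$EM_a=EM_0+2pN(e^a-1)-aN\int\lambda(t)\,dt .$$
Also $M_a\ge M_0+(e^a-1)\mu(\Gamma_0)$. Take expectations, and let $a\to0$ from both sides. This gives $E\mu(\Gamma_0)=N\int(1-\lambda)$. Finally, $\mu(\Gamma)=\int N(1-e^{-\Gamma/N})\,dt$, and the integrand is $\Gamma+O(L^4)$ when $|\Gamma|\le4\rho$. □

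The next lemma converts a difference of maxima into an area, by differentiating in the level. This device goes back to Aizenman and Wehr (1990).

**Lemma 2.4** *For $|y|\le10\rho$ and $r>0$,*
$$E\int_{-p}^p|\Gamma_0-\Gamma_0^y|\,dt\le\frac{2N}r\{\kappa(y-r)+\kappa(y+r)\}+1, \tag{2.7}$$
*and*
$$\kappa(y)\le CN^{1/2}L^6. \tag{2.8}$$

**Proof:** Let $\bar G_a$ be the maximum of (2.3) over paths that are at least $y$ on $\mathcal P$. By (2.1), its maximizer lies above $\Gamma_a\vee\Gamma_a^y$. Both $\bar G_a$ and $G_a(y)$ are convex functions of $e^a$. Their derivatives are, almost everywhere, the values of $\mu$ at their maximizers. Since $G_a(y)\le\bar G_a\le M_a$,
$$M_{r/N}-G_{r/N}(y)\ge\int_0^{r/N}e^a\{\mu(\Gamma_a\vee\Gamma_a^y)-\mu(\Gamma_a^y)\}\,da .$$
By (2.6), the left side has expectation $\kappa(y-r)$. The integrand is distributed as the $\mu$-measure of the region below $\Gamma_0$ and above $\Gamma_0^{y-aN}$. This region contains the region below $\Gamma_0$ and above $\Gamma_0^y$. The latter therefore has expected $\mu$-measure at most $N\kappa(y-r)/r$.

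For the region above $\Gamma_0$ and below $\Gamma^y_0$, use paths that are at most $y$ on $\mathcal P$, and levels in $[-r/N,0]$. On both regions the density of $\mu$ exceeds $1/2$ w.o.p. This proves (2.7).

For (2.8), let $d(t)$ be the distance from $t$ to $\mathcal P$. The path $(\Gamma_0\vee(y-d))\wedge(y+d)$ equals $y$ on $\mathcal P$. It differs from $\Gamma_0$ by at most four regions, whose diameters and heights are at most $C\rho$. By Lemma 2.1, the loss in the objective is at most $C\rho L^3+C\rho^3/N\le CN^{1/2}L^6$. □

We can now show that distant end values have little influence. Let $\eta^\circ$ be Poisson with unit intensity. On $[-R,R]$, let $\Gamma^\uparrow$ be the maximizer for $\eta^\circ$ at level $\epsilon$ with both end values $\rho+\epsilon N$. Let $\Gamma^\downarrow$ be the maximizer at level $-\epsilon$ with both end values $-\rho-\epsilon N$.

**Theorem 2.1** *Let $\Gamma$ be a path on $[-R,R]$ with $|\Gamma|\le\rho$. Suppose that, given its end values, it maximizes $\nu(\Gamma)-\eta^\circ(\Gamma)$, where $|\log b+y/N|\le\epsilon/2$ on $[-R,R]\times[-2R,2R]$. Then $\Gamma^\downarrow\le\Gamma\le\Gamma^\uparrow$. Moreover,*
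$$E\{\Gamma^\uparrow(0)-\Gamma^\downarrow(0)\}^2\le CNL^{-14}.$$

**Proof:** All competing paths stay in $|y|\le2R$, so the first statement is the comparison principle.

For an interval $J$, let $\Gamma_J^\pm$ be the maximizers at level $0$ with both end values $\pm\rho$. They are restrictions of the strip paths $\Gamma_0^{\pm\rho}$ with $\mathcal P=\partial J$. Lemma 2.4 with $r=\rho$ gives
$$E\int_J(\Gamma_J^+-\Gamma_J^-)\,dt\le CNL^4 .$$
Write $\Gamma^\pm$ when $J=[-R,R]$. By Lemma 2.2, w.o.p. $|\Gamma^\pm|\le\rho$ on $[-R/2,R/2]$. On this event, $\Gamma_J^-\le\Gamma^-\le\Gamma^+\le\Gamma_J^+$ on every interval $J$ of length $R/2$ that contains $0$. Averaging over the position of $J$, and using translation invariance, we obtain
$$E\{\Gamma^+(0)-\Gamma^-(0)\}\le CNL^4/R=CN^{1/2}L^{-16}.$$
Now $\Gamma^\uparrow$ has the law of $\Gamma^++\epsilon N$, and $\Gamma^\downarrow$ has the law of $\Gamma^--\epsilon N$. So the nonnegative variable $\Gamma^\uparrow(0)-\Gamma^\downarrow(0)$ has mean at most $CN^{1/2}L^{-16}$. It is at most $3\rho$ w.o.p., and the bound on its second moment follows. □

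Let $\xi$ be $\Gamma^\uparrow(0)$, truncated to $[-\rho,\rho]$. Its law depends only on $N$. We measure its size by
$$\|X\|_*=\sup_{s>0}s\,P\{|X|>s\}^{1/2}.$$
Note that $E|X|\le2\|X\|_*$, that $E|X|^{4/3}\le3\|X\|_*^{4/3}$, and that $\|X+Y\|_*\le\|X\|_*+\|Y\|_\infty$. Define
$$H=\max\{\|\xi\|_*,\ N^{1/2}L^{-6}\}. \tag{2.9}$$
Then $H\le\rho$, and the bound in Theorem 2.1 is $o(H^2)$.

**Corollary 2.1** *In the strip model with constant intensity $1+\tau$, where $|\tau|\le R/N$, the variable $\Gamma_0(t)$ can be coupled with $\xi$ so that*
$$E\{\Gamma_0(t)+N\tau-\xi\}^2=o(H^2),$$
*uniformly in $\tau$ and $|t|\le p-2R$. Furthermore, $E\xi=o(H)$.*

**Proof:** Apply the map (2.4) with $t_0=t$. By (2.5), the image of $\Gamma_0$ satisfies the hypotheses of Theorem 2.1 w.o.p. Its value at $0$ is $\Gamma_0(t)+N\tau+O(L^{40})$. This gives the first claim. For $\tau=0$, Lemma 2.3 then yields $p|E\xi|\le o(pH)+O(R\rho+pL^4)=o(pH)$. □

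## 3 The cost of pinning

In this section we improve (2.8) to $CN/H$, for a range of heights that is wide enough for our purpose. Throughout, $\mathcal P=\{t_0\}$ with $|t_0|\le R$.

The idea is that a curve which fluctuates by $H$ cannot be subject to a strong restoring force within that distance. To make this precise, we dominate the increments of $G_0$ by a stationary sequence. Fix $y$, put $w=1/N$, and let
$$F_k=G_{kw/N}\big(y+(k+1)w\big)-G_{kw/N}\big(y+kw\big),\qquad k\in\mathbb Z .$$
Define $Z$ on $w\mathbb Z$ by $Z(0)=0$ and $Z((k+1)w)-Z(kw)=F_k$. Under a constant intensity $1+\tau$ the sequence $(F_k)$ is stationary, by vertical translation. We can therefore write $EZ(h)=j(\tau)h$.

**Lemma 3.1** *(i) For $h\in w\mathbb Z$ we have $G_0(y+h)-G_0(y)\le Z(h)$. Adding points to $\eta$ lowers $Z(h)$ if $h>0$, and raises it if $h<0$.*

*(ii) The function $j$ is smooth and decreasing. Under intensity $1+\tau$, for $r\ge1$, the variable*
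$$W_r=\sup_h\frac{|Z(h)-j(\tau)h|}{(r+|h|)^{2/3}}$$
*satisfies $EW_r^2\le C|j'(\tau)|\,r^{-1/3}$.*

**Proof:** The exchange argument based on (2.1) shows that $G_a(y)$ has increasing differences in each pair of the three variables $a$, $y$ and $-\eta$. Thus each $F_k$ is decreasing in $\eta$. Also, $F_k$ is at least the corresponding increment of $G_0$ if $k\ge0$, and at most that increment if $k<0$. This proves (i).

Fix a point $x$, and put $q(a,z)=-D_xG_a(z)$. By the same property, $q$ is increasing in both arguments. Its values lie in an interval of length one. Hence
$$0\le-D_xF_k\le q\big((k+1)w/N,\ y+(k+1)w\big)-q\big(kw/N,\ y+kw\big).$$
The right side telescopes, so $|D_xZ(h)|\le1$.

The variable $Z(h)$ depends only on the points in a bounded region, and $D_xZ(h)$ has constant sign. By (P3), $j$ is smooth and decreasing. By (P1) and (P3),
$$\operatorname{var}Z(h)\le(1+\tau)\int E|D_xZ(h)|\,dx=(1+\tau)|j'(\tau)||h| .$$
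The $F_k$ are associated, by (P2). For partial sums $S_k$ of centered associated variables, Newman and Wright (1981) proved that $E(\max_{k\le m}S_k)^2\le ES_m^2$. Applying this with both signs and in both directions gives
$$E\max_{|h|\le s}|Z(h)-j(\tau)h|^2\le C|j'(\tau)|s .$$
Divide by $s^{4/3}$ and sum over $s=r,2r,4r,\dots$. □

Let $h^*$ be $\Gamma_0(t_0)-y$, rounded down to $w\mathbb Z$. Lowering $\Gamma_0$ by less than $w$ does not increase $\eta(\Gamma_0)$. It decreases $\mu(\Gamma_0)$ by at most $4pw\le1$ w.o.p. So, by Lemma 3.1(i),
$$0\le M_0-G_0(y)\le1+Z(h^*)\quad\text{w.o.p.} \tag{3.1}$$

Put $\beta=10^{-3}$, and define the effective range of $\xi$ by
$$z_+=\inf\{z:\|(\xi-z)^+\|_*\le\beta H\},\qquad z_-=\sup\{z:\|(z-\xi)^+\|_*\le\beta H\}.$$
Both numbers are finite, and both satisfy the inequality that defines them.

**Lemma 3.2** *There is an absolute constant $A$ such that $|j(\tau)|\le AN/H^2$ whenever $|y|\le10H$, $N|\tau|\le10H$ and $z_-<y+N\tau<z_+$.*

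**Proof:** Put $z=y+N\tau$, and suppose that $j(\tau)<-AN/H^2$. Let $\beta H/4\le r\le6\rho$. Since $j$ is decreasing,
$$\int_\tau^{\tau+r/N}\frac{|j'(s)|}{j(s)^2}\,ds\le\frac1{|j(\tau)|}.$$
Hence some $\tau'\in[\tau,\tau+r/N]$ satisfies $|j'(\tau')|/j(\tau')^2\le H^2/(Ar)$.

Work under intensity $1+\tau'$. If $\Gamma_0(t_0)\ge y+2r$, then $h^*\ge r$. Since $|j(\tau')|r\to\infty$, (3.1) then gives
$$Z(h^*)-j(\tau')h^*\ge|j(\tau')|h^*-1\ge\tfrac12|j(\tau')|h^* .$$
Therefore $W_r\ge\frac14|j(\tau')|r^{1/3}$. By Lemma 3.1(ii), this has probability at most
$$\frac{C|j'(\tau')|}{j(\tau')^2\,r}\le\frac{CH^2}{Ar^2}.$$
Corollary 2.1 and Chebyshev's inequality now yield
$$P\{\xi>z+4r\}\le\{C/A+o(1)\}H^2/r^2 .$$
For a large enough absolute $A$, this is at most $(\beta H/4r)^2$. The same bound is trivial for $r<\beta H/4$, and the probability vanishes for $r>6\rho$. Thus $\|(\xi-z)^+\|_*\le\beta H$, which contradicts $z<z_+$.

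If $j(\tau)>AN/H^2$, choose $\tau'$ in $[\tau-r/N,\tau]$ and consider the event $\Gamma_0(t_0)\le y-2r$. The same computation contradicts $z>z_-$. □

We will change the intensity by the amount $\theta$, defined by
$$N\theta=\max\{H/2,\ \tfrac32E|\xi|\}. \tag{3.2}$$
Note that $H/2\le N\theta\le3H$.

**Theorem 3.1** *Let $\tau_1\in\{-\theta,0\}$. There is a height $y$, depending only on $N$ and $\tau_1$, with the following property. For every intensity $\lambda=\lambda(t)$ with values in $[1+\tau_1,\,1+\tau_1+\theta]$, and every $|t_0|\le R$,*
$$E\int_{-p}^p|\Gamma_0-\Gamma_0^y|\,dt\le CN^2/H^2 .$$

**Proof:** If $H=N^{1/2}L^{-6}$, then (2.8) reads $\kappa\le CN/H$, and we apply (2.7) with $y=0$ and $r=H$. So assume $H=\|\xi\|_*$.

We first show that $[z_-,z_+]$ is long. Let $d=(z_+-z_-)^+$. Let $\xi'$ be $\xi$ truncated to $[z_-,z_+]$, or $\xi'=z_+$ if this interval is empty. Then
$$\|\xi-\xi'\|_*\le2\beta H,\qquad E|\xi-\xi'|\le4\beta H .$$
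By Corollary 2.1, $|E\xi'|\le5\beta H$. Also $|\xi'-E\xi'|\le d$ and $E|\xi'-E\xi'|\le d/2$. Consequently
$$H\le d+7\beta H,\qquad E|\xi|\le d/2+9\beta H .$$
With (3.2), these inequalities give $d\ge N\theta+H/10$. Since $[z_-,z_+]$ contains $E\xi'$, there is a $y_0$ with $|y_0|\le4H$ and
$$[y_0-H/20,\ y_0+N\theta+H/20]\subset[z_-,z_+].$$
Put $y=y_0-N\tau_1$ and $r=H/50$. By (2.7), it is enough to show that $\kappa(y')\le CN/H$ for $y'=y\pm r$.

Define $Z$, $j$ and $h^*$ with $y'$ in place of $y$. By Lemma 3.2, $|j|\le AN/H^2$ on $[\tau_1-r/N,\ \tau_1+\theta+r/N]$. By the mean value theorem, there are
$$\tau'\in[\tau_1-r/N,\tau_1],\qquad \tau''\in[\tau_1+\theta,\tau_1+\theta+r/N]$$
at which $|j'|\le CN^2/H^3$.

Couple $\eta'\le\eta\le\eta''$, where $\eta'$ and $\eta''$ have the constant intensities $1+\tau'$ and $1+\tau''$. Let $W'$ and $W''$ be their variables $W_H$. By Lemma 3.1(i), $Z(h^*)$ can only increase if, with $h^*$ held fixed, we replace $\eta$ by $\eta'$ when $h^*\ge0$ and by $\eta''$ when $h^*<0$. Thus (3.1) gives
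$$M_0-G_0(y')\le1+\frac{AN}{H^2}|h^*|+(W'+W'')(H+|h^*|)^{2/3}.$$
The path $\Gamma_0$ lies between the maximizers for $\eta''$ and $\eta'$. Corollary 2.1 therefore gives $E|h^*|^{4/3}\le CH^{4/3}$. By Lemma 3.1(ii) and the Cauchy–Schwarz inequality,
$$\kappa(y')\le\frac{CN}H+C\Big(\frac{N^2}{H^3}H^{-1/3}\Big)^{1/2}H^{2/3}\le\frac{CN}H . \qquad\square$$

We can now construct the box announced in the introduction. For a fixed $K\ge1$, put
$$\ell=KN^2/H^3,\qquad Q=[0,\ell]\times[-KH,KH],\qquad I=[-KH/N,\,KH/N].$$
The diameter of $Q$ is $o(R)$. Moreover,
$$|Q|=N|I|\ell,\qquad K^2/2\le\theta^2|Q|\le18K^2 . \tag{3.3}$$
The unknown scale $H$ has disappeared from the last bounds.

**Corollary 3.1** *Let $\tau\in\{-\theta,0,\theta\}$, and let the intensity in the strip be $1+\tau1_Q$. For $N$ large, depending on $K$, and every 1-Lipschitz function $\psi$,*
$$\Big|\frac1{|I|\ell}\int_I\int_0^\ell E\psi\big(\Gamma_a(t)-aN\big)\,dt\,da-E\psi(\xi-N\tau)\Big|\le\frac{CH}K .$$

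**Proof:** For a constant intensity $1+\tau$, the left side is $o(H)$, by (2.6) and Corollary 2.1. This settles $\tau=0$.

Let $\tau=\pm\theta$ and $Q_\infty=[0,\ell]\times\mathbb R$. Couple monotonically four processes with intensities
$$1,\qquad1+\tau1_Q,\qquad1+\tau1_{Q_\infty},\qquad1+\tau,$$
and call their maximizers $\Gamma_a^{(0)},\dots,\Gamma_a^{(3)}$. We compare $\Gamma^{(2)}$ first with $\Gamma^{(3)}$, and then with $\Gamma^{(1)}$.

Apply Theorem 3.1, with $\tau_1=\tau\wedge0$ and $t_0=0$, to the intensities $1$ and $1+\tau1_{Q_\infty}$. The two pinned paths coincide on $[-p,0]$, where the two processes agree. The same holds on $[\ell,p]$ if we pin at $t_0=\ell$. Therefore
$$E\int_{[-p,p]\setminus[0,\ell]}|\Gamma_0^{(2)}-\Gamma_0^{(0)}|\,dt\le CN^2/H^2=C\ell H/K .$$
Since $pL^4=o(N^2/H^2)$, Lemma 2.3 gives
$$\Big|E\int_0^\ell(\Gamma_0^{(2)}-\Gamma_0^{(0)})\,dt+N\tau\ell\Big|\le C\ell H/K .$$
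By Corollary 2.1, the same holds with $\Gamma_0^{(3)}$ in place of $\Gamma_0^{(2)}$. The difference of these two paths has constant sign. With (2.6), we conclude that for every $a$,
$$E\int_0^\ell|\Gamma_a^{(2)}-\Gamma_a^{(3)}|\,dt\le C\ell H/K . \tag{3.4}$$

Next, let $\eta'\le\eta''$ be the processes with intensities $1+\tau1_Q$ and $1+\tau1_{Q_\infty}$, in increasing order, and mark their maxima and maximizers with the same primes. The difference $\zeta=\eta''-\eta'$ has intensity $\theta$ on $Q_\infty\setminus Q$. Optimality gives $\zeta(\Gamma''_a)\le M_a'-M_a''\le\zeta(\Gamma_a')$. Differentiating the maxima in $a$, and writing $a_\pm$ for the endpoints of $I$, we obtain
$$\int_Ie^a\{\mu(\Gamma_a')-\mu(\Gamma_a'')\}\,da\le\zeta(\Gamma'_{a_+})-\zeta(\Gamma''_{a_-})\le\zeta(B_+)+\zeta(B_-),$$
where
$$B_+=Q_\infty\cap\{KH<y<\Gamma'_{a_+}(t)\},\qquad B_-=Q_\infty\cap\{\Gamma''_{a_-}(t)\le y<-KH\}.$$
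Both regions have expected area at most $C\ell H$, by comparison with constant intensities and Corollary 2.1.

Since $\zeta$ is independent of $\eta'$, we have $E\zeta(B_+)\le C\theta\ell H$. Given $\eta''$, each of its points belongs to $\zeta$ with probability at most $\theta$. So Lemma 2.1 gives
$$E\zeta(B_-)\le\theta E\eta''(B_-)\le C\theta\{\ell H+(\ell+\rho)L^3\}\le C\theta\ell H .$$
As $\theta\le2|I|/K$, it follows that
$$\int_IE\int_0^\ell|\Gamma_a^{(1)}-\Gamma_a^{(2)}|\,dt\,da\le C|I|\ell H/K .$$
Together with (3.4), this proves the corollary. □

## 4 Asymptotic normality

We return to the unit square and assume (A1)–(A3). Let $\eta$ be Poisson with intensity $nf$, and put
$$S=\int|u_\eta-nf|=\int_0^\infty\big|U_\eta(c)\,\triangle\,\{nf>c\}\big|\,dc . \tag{4.1}$$
By the exchange argument, the sets $U_\eta(c)$ grow when points are added. The maximum in (1.1) falls from $|\eta|$ to $0$ as $c$ runs through $(0,\infty)$, with derivative $-|U_\eta(c)|$. Hence
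$$\int_0^\infty|U_\eta(c)|\,dc=|\eta| . \tag{4.2}$$
It follows that $|D_xS|\le1$.

After rotation and scaling by $n^{1/2}$, Lemma 2.1 applies to all lower sets, by (A1). Comparing $U_\eta(c)$ with the closure of $\{nf>c\}$ in (1.1) shows that w.o.p., for all $c$,
$$\int_{U_\eta(c)\triangle\{nf>c\}}|nf-c|\le Cn^{1/2}(\log n)^3 . \tag{4.3}$$
The same holds for $\eta+\delta_x$.

We first bound the variance from below. Lower bounds obtained by perturbing the underlying distribution are familiar; see, for instance, Chatterjee (2019). We use a second difference, so that the bound survives the passage to a fixed sample size.

**Lemma 4.1** *There is an absolute constant $c_0>0$ such that, for every real $\alpha$,*
$$\liminf_{n\to\infty}n^{-1}\operatorname{var}(S-\alpha|\eta|)\ge c_0\int_\Omega f .$$

**Proof:** Let $\Omega'\subset\Omega$ be a finite union of closed dyadic squares. All estimates below are uniform over $\Omega'$. Note that $f>0$ on $\Omega$. For $x^0\in\Omega'$, put
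$$f_0=f(x^0),\qquad\alpha_i=-\partial_i\log f(x^0),\qquad N=\{nf_0/(2\alpha_1\alpha_2)\}^{1/2},$$
and introduce the coordinates
$$v_i=1-e^{-\alpha_i(x_i-x_i^0)},\qquad t=N(v_1-v_2),\qquad y=-N(v_1+v_2).$$
As $v_i$ is increasing in $x_i$, closed lower sets become regions $\{y\ge\Gamma(t)\}$ above paths.

Let $\lambda$ and $b$ be the densities of the images of $nf\,dx$ and $nf_0\,dx$. By direct computation and (A3),
$$dt\,dy=nf_0(1-v_1)(1-v_2)\,dx,\qquad f=f_0(1-v_1)(1-v_2)\{1+O(|v|^{1+\gamma})\}$$
for some $\gamma\in(0,1]$. Thus $(\lambda,b)$ is nearly standard. It remains so after a translation of size $O(R)$, if $f_0$ is multiplied by the appropriate constant while $N$ is kept.

Cut $\Omega'$ into squares with sides of order $n^{-1/4}(\log n)^{20}$, and use on each square the coordinates belonging to its center. Its image is a rectangle with sides of order $R$. All but a fraction $o(1)$ of this rectangle can be filled with disjoint translates of $Q$. Consider one such translate, and move the origin so that it is $Q$ itself.

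*Comparison with the strip model.* For $a\in I$, let $\hat U_a$ and $U_a$ be the images of $U_\eta(nf_0e^a)$ and $\{f>f_0e^a\}$. Put $r=N^{0.8}$.

Suppose that, for some $|t|\le r$, the set $\hat U_a$ contained $(t,aN-r/20)$ or omitted $(t,aN+r/20)$. Then $\hat U_a\triangle U_a$ would contain a triangle with sides of order $r$, on which $|\lambda-e^ab|$ is of order $r/N$. The left side of (4.3) would be of order at least $N^{1.4}$, which is excluded w.o.p.

So on $[-r,r]$ the boundary of $\hat U_a$ is a path $\hat\Gamma_a$ with $|\hat\Gamma_a-aN|\le r/20$. Given its end values, it is a maximizer for the density $e^ab$. Lemma 2.2, applied at the points $(t,aN)$ with integer $t$, now shows that w.o.p. $|\hat\Gamma_a-aN|\le\rho$ on $[-2R,2R]$.

On $[-3R,3R]^2$ we have $\int(\lambda-1)^2=O(R^2(R/N)^{2+2\gamma})$. By the Hellinger bound for Poisson processes, we can couple $\eta$ with a unit intensity process $\eta^\circ$ so that they agree there with probability $1-O(N^{-\gamma/3})$. Let $\Gamma_a$ be the strip paths of $\eta^\circ$. For $a\in I$ and $t\in[0,\ell]$, apply Theorem 2.1 with the origin at $(t,aN)$. On the coupling event, w.o.p. the same two variables enclose both $\hat\Gamma_a(t)$ and $\Gamma_a(t)$.

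Let $B=[0,\ell]\times[-R,R]$, and define
$$A_+=\int_I\int_{B\cap(\hat U_a\setminus U_a)}e^ab\;dt\,dy\,da,\qquad A_+^\circ=\int_I\int_0^\ell(aN-\Gamma_a(t))^+\,dt\,da .$$
Define $A_-$ and $A_-^\circ$ in the same way, with $U_a\setminus\hat U_a$ and $(\Gamma_a(t)-aN)^+$. In $B$, the boundary of $U_a$ is within $\epsilon N$ of the height $aN$, and $e^ab=1+O(R/N)$. Also $A_\pm\le CR|I|\ell$ always. Theorem 2.1 and Minkowski's inequality therefore give
$$\|A_\pm-A_\pm^\circ\|_2=o(|I|\ell H)=o(\theta|Q|). \tag{4.4}$$

*Perturbation of the intensity.* Let $E_\tau$ denote expectation when the intensity of $\eta$ is multiplied by $1+\tau$ on $Q$, for $\tau\in\{-\theta,0,\theta\}$. With $q=E\eta(Q)$, the likelihood ratio is
$$V_\tau=(1+\tau)^{\eta(Q)}e^{-\tau q}.$$
We have $EV_\tau V_{\tau'}=e^{\tau\tau'q}$, and by (3.3) the fourth moment of $V_\tau$ is bounded for fixed $K$. Since $\theta(q-|Q|)=O(N^{-\gamma/3})$, the $L_2$ distance from $V_\tau$ to the corresponding ratio for $\eta^\circ$ is bounded by a negative power of $N$. Also $\|A^\circ_\pm\|_2\le C\rho|I|\ell$. Hence (4.4), the Cauchy–Schwarz inequality and Corollary 3.1 yield
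$$\big|E_\tau(A_++A_-)-|I|\ell\,E|\xi-N\tau|\big|\le C\theta|Q|/K, \tag{4.5}$$
$$\big|E_\tau(A_+-A_-)-\tau|Q|\big|\le C\theta|Q|/K. \tag{4.6}$$
In (4.6) we have used $E\xi=o(H)$ and (3.3).

Put $S'=S-A_+-A_-$ and $T'=|\eta|-n-A_++A_-$. By (4.1) and (4.2), $T'$ is the integral of $1\{x\in U_\eta(c)\}-1\{nf(x)>c\}$ over a fixed set of pairs $(x,c)$, and $S'$ is the integral of its absolute value over the same set. This integrand increases with $\eta$. A monotone coupling and (4.6) therefore give
$$|E_\tau S'-E_0S'|\le|E_\tau T'-E_0T'|\le C\theta|Q|/K .$$
By (3.2),
$$E\{|\xi-N\theta|+|\xi+N\theta|-2|\xi|\}\ge2N\theta-2E|\xi|\ge\tfrac23N\theta .$$
Put $Y_Q=V_\theta+V_{-\theta}-2$. Combining the last two displays with (4.5), we find
$$E\,SY_Q=E_\theta S+E_{-\theta}S-2E_0S\ge\big(\tfrac23-C/K\big)\theta|Q| .$$
Now fix $K$ as an absolute constant such that the right side is at least $\theta|Q|/2$.

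The variable $Y_Q$ has mean zero and is uncorrelated with $|\eta|$. Moreover, $EY_Q^2\le2e^{\theta^2q}\le2e^{19K^2}$. By (3.3), there is an absolute $c_0>0$ such that
$$\frac{\operatorname{cov}(S-\alpha|\eta|,\,Y_Q)^2}{EY_Q^2}\ge c_0\,q .$$
The variables $Y_Q$ of disjoint boxes are independent, and the numbers $q$ add up to $(1+o(1))\,n\int_{\Omega'}f$. Bessel's inequality gives the assertion with $\Omega'$ in place of $\Omega$. Finally, let $\Omega'$ increase to $\Omega$. □

The proof of normality does not need a mixing condition. It follows the factorization argument of Newman (1980) for monotone functionals.

**Lemma 4.2** *For real $s_1,s_2$, the variable $Y=n^{-1/2}\{s_1(S-ES)+s_2(|\eta|-n)\}$ satisfies*
$$Ee^{iY}-e^{-\operatorname{var}(Y)/2}\to0 .$$

**Proof:** Fix $m$. By (A2), there are $0=d_0<d_1<\dots<d_m=\infty$ such that each set $B_k=\{d_{k-1}<f\le d_k\}$ has probability $1/m$. Let $S_k$ and $T_k$ be the parts of the integrals over $c$ in (4.1) and (4.2) with $nd_{k-1}<c\le nd_k$. Then
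$$|D_xS_k|\le D_xT_k,\qquad\sum_kD_xT_k=1 .$$
We claim that, for each $k$,
$$\int E\big|D_xT_k-1_{B_k}(x)\big|f(x)\,dx\to0 . \tag{4.7}$$

By (4.3) and (A2), $|U_\eta(nd)\triangle\{f>d\}|\to0$ in probability for each $d>0$, and likewise for $\eta+\delta_x$. Almost every $x\in B_k$ is an interior continuity point of $f$ with $d_{k-1}<f(x)<d_k$. Consider small squares to the upper right and lower left of such a point. Since the sets (1.1) are lower sets, with probability tending to one
$$x\in U_\eta(nd_{k-1})\quad\text{and}\quad x\notin U_{\eta+\delta_x}(nd_k).$$
The first condition is omitted if $k=1$, and the second if $k=m$.

Directly from (1.1), adding $x$ leaves $U_\eta(c)$ unchanged if $x\in U_\eta(c)$ or $x\notin U_{\eta+\delta_x}(c)$. On the above event, only levels in the $k$th window are affected, so $D_xT_k=1$. Bounded convergence proves (4.7).

Write $Y=\sum_kY_k$, where $Y_k=n^{-1/2}\{s_1(S_k-ES_k)+s_2(T_k-ET_k)\}$, and put $s=|s_1|+|s_2|$. Then $|D_xY_k|\le sn^{-1/2}D_xT_k$. The sets $B_k$ are disjoint, so (P1) and (4.7) give
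$$\operatorname{cov}(Y_l,Y_k)\to0\quad(l\ne k),\qquad\operatorname{cov}\big(e^{i(Y_1+\dots+Y_{k-1})},\,e^{iY_k}\big)\to0 .$$
Here the covariance is taken to be bilinear. Hence $\operatorname{var}Y=\sum_k\operatorname{var}Y_k+o(1)$, and $Ee^{iY}=\prod_kEe^{iY_k}+o(1)$.

Let $\Xi_k=n\int(D_xY_k)^2f\,dx$. Then $\Xi_k\le s^2$, and (4.7) gives $\limsup E\Xi_k^2\le s^4/m^2$. Applying (P1) to $Y_k$ and to $Y_k^2$, we get $EY_k^2\le E\Xi_k$ and
$$EY_k^4\le(E\Xi_k)^2+8\,(EY_k^4)^{1/2}(E\Xi_k^2)^{1/2}+2s^4/n .$$
So $\limsup EY_k^4\le Cs^4/m^2$. A Taylor expansion of each factor $Ee^{iY_k}$ now shows that
$$\limsup_{n\to\infty}\big|Ee^{iY}-e^{-\operatorname{var}(Y)/2}\big|=O(m^{-1/2}).$$
Let $m\to\infty$. □

**Proof of Theorem 1.1:** By (P1), $\operatorname{var}S\le n$. Every subsequence therefore has a further subsequence along which
$$n^{-1}\operatorname{cov}(S,|\eta|)\to\alpha\in[-1,1],\qquad n^{-1}\operatorname{var}(S-\alpha|\eta|)\to\sigma^2\le1 .$$
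By Lemma 4.1, $\sigma^2\ge c_0\int_\Omega f$. By Lemma 4.2, along this subsequence
$$n^{-1/2}(S-ES,\ |\eta|-n)\xrightarrow{d}(\sigma Z_1+\alpha Z_2,\ Z_2),$$
where $Z_1$ and $Z_2$ are independent and standard normal.

Realize $\eta$ as the first $|\eta|$ terms of an infinite sample, with $|\eta|$ independent of that sample. Put $S^*=n\|\hat f_n-f\|_1$. Since $|D_xS|\le1$, we have $|S-S^*|\le\big||\eta|-n\big|$.

Fix $\delta>0$, and condition on the event $\big||\eta|-n\big|\le\delta n^{1/2}$. This does not change the law of $S^*$. On this event, $n^{-1/2}(S^*-ES)$ is within $\delta$ of $n^{-1/2}(S-ES)$. The conditional law of the latter converges to that of $\sigma Z_1+\alpha Z_2$ given $|Z_2|\le\delta$. Letting $\delta\downarrow0$, we obtain
$$n^{-1/2}(S^*-ES)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

Replacing one observation changes $S^*$ by at most $2$. By the bounded differences inequality, $n^{-1/2}(S^*-ES^*)$ has uniformly Gaussian tails. With the convergence just proved, this shows that $n^{-1/2}(ES^*-ES)$ is bounded. Uniform integrability then gives $n^{-1/2}(ES^*-ES)\to0$ and $\sigma_n^2\to\sigma^2$.

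So along the subsequence, $\sigma_n^2$ has a limit in $[c_0\int_\Omega f,\,1]$, and the standardized error converges to $\mathcal N(0,1)$. As the original subsequence was arbitrary, both assertions follow. □

**Remark 4.1** The plane is essential in Corollary 3.1, where pinning a level curve at one point separates it into two independent parts. A level surface in three or more dimensions cannot be separated in this way, and our argument gives no lower bound for the variance there.
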